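\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Simpler Deterministic Algorithm for Kidney Exchange\\ via Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kidney Exchange Problem asks for disjoint donation cycles and chains, each of limited length, that together give a kidney to at least $t$ recipients. Tian and Xiao (2026) solved it deterministically in $O^*(6.855^t)$ time using representative sets. We give a short proof of their theorem, for arbitrary length limits, without representative sets. We compute a sum of squares that is positive exactly when an exchange of a given size exists. The computation uses a one-line recurrence and Lagrange interpolation, and its running time follows from the binomial theorem. The only imported result is the standard construction of universal sets, which is needed only for cycles longer than $2t$. When the limit on cycle length is a constant, the same proof gives $O^*(2.619^t)$ time.
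\end{abstract}

\section{Introduction}

A patient who needs a kidney may have a willing donor who is medically incompatible. Kidney exchange, proposed by Rapaport~\cite{Rapaport}, pools such donor-recipient pairs so that the donor of one pair can give to the recipient of another. The donations form either a cycle of pairs or a chain begun by an altruistic donor, who has no recipient of their own. Hospitals can coordinate only so many operations, so both kinds of exchange are limited in length.

The pool is described by a directed graph. Its vertices are the pairs and the altruistic donors, and an edge $(u,v)$ means that $u$ can donate to $v$. No edge enters the set $B$ of altruistic donors, so no cycle meets $B$. Lengths are counted in edges. Given limits $l_p$ and $l_c$, a \emph{feasible packing} is a vertex-disjoint collection of cycles of length at most $l_c$ and of paths of length at most $l_p$ that start in $B$. Its \emph{length} is its total number of edges, which is the number of transplants.

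\begin{center}
\fbox{\parbox{0.93\linewidth}{
\textbf{Kidney Exchange Problem (KEP)}\\
\textbf{Input:} A loopless directed graph $G=(V,A)$, a set $B\subseteq V$ of vertices of in-degree zero, integers $l_p,l_c\ge 0$, and an integer $t$.\\
\textbf{Output:} A \emph{solution}, that is, a feasible packing of length at least $t$, or a report that none exists.}}
\end{center}

\subsection{Related Work}

KEP is NP-hard even when cycles are short~\cite{ABS}, and it can be solved in $O^*(2^{|V|})$ time~\cite{XW}. Maiti and Dey~\cite{MD} proved that it is fixed-parameter tractable in $t$. H\'ebert-Johnson et al.~\cite{HLSS} obtained $O^*(4^t)$ randomized time and $O^*(14.34^t)$ deterministic time. Banik et al.~\cite{BBDS} stated a deterministic bound of $O^*(10.88^t)$, whose analysis is disputed in~\cite{TX}.

Tian and Xiao~\cite{TX} proved the deterministic bound $O^*(6.855^t)$. Their proof uses three algorithms of Fomin et al.~\cite{FLPS}: the fast computation of representative sets, and adaptations of the algorithms for $k$-Path and Long Directed Cycle. It then sets up a five-case recurrence on set families, shows that compression preserves the recurrence, and optimizes a trade-off between family size and compression time.

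There is also an algebraic line of work on finding $k$ distinct vertices along a walk. Brand, Dell and Husfeldt~\cite{BDH} tested distinctness by summing squared Vandermonde determinants. Brand and Pratt~\cite{BP} evaluated such sums in $O^*(\varphi^{2k})$ time, where $\varphi=(1+\sqrt5)/2$, using linear relations among the minors of a Hankel matrix. Brand~\cite{Brand} gave a simplified account with the same bound, based on a new kind of subset convolution. By different means, Nederlof~\cite{Nederlof} reached $O^*(2^{k+o(k)})$ time with a dynamic version of representative sets.

\subsection{Our Contribution and Method}

We give an elementary proof of the theorem of Tian and Xiao. Number the vertices. Then recipients $x_1,\dots,x_k$ are distinct exactly when $\prod_{i<j}(x_i-x_j)^2>0$, so it suffices to sum this product over all candidate packings. Once $p$ recipients have been chosen, the factors involving them have degree $2p$ in each later recipient and are symmetric in the later recipients. By interpolation, the later recipients can therefore be replaced by a multiset of $k-p$ numbers from $\{0,\dots,2p\}$. There are at most $\varphi^{2k}$ such multisets. Unless the solution is one long cycle we may take $k\le 2t$, and this gives the base $\varphi^4=6.8541\ldots$.

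Several ingredients are known, and we prove them again here. The sum of squares comes from~\cite{BDH}, and the bound $\varphi^{2k}$ for evaluating it comes from~\cite{BP,Brand}. Our recursion is an elementary form of that method. The bound $2t$ and the position data in our states appear in~\cite{TX}. The long-cycle argument is Zehavi's~\cite{Zehavi}, with the limit $l_c$ added. We keep altruistic donors distinct by sorting them, a device familiar from multidimensional matching~\cite{GMPZ}. What we add is the evaluation by one-variable interpolation, which needs no set families, minors or convolutions, and the short proof for KEP that results.

\section{Preliminaries}

We identify $V$ with $\{1,\dots,n\}$, and $O^*(\cdot)$ hides factors polynomial in $n$. Every packing has length between $0$ and $n$, so we assume $1\le t\le n$. Paths without edges are omitted from packings. The length of a path or cycle $P$ is written $|P|$. For a multiset $Y$, we write $Y+y$ and $Y-y$ for adding and removing one copy of $y$. Products over $Y$ respect multiplicities. The golden ratio satisfies $\varphi^{-1}+\varphi^{-2}=1$.

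\paragraph{Universal Sets.}
The following standard substitute for a random two-coloring is the only cited result on which our theorems depend.

\begin{lemma}[Naor, Schulman and Srinivasan~\cite{NSS}]\label{lem:universal}
Given $1\le r\le n$, one can deterministically list, in $O^*(2^{r+o(r)})$ time, a family $\mathcal U$ of subsets of $\{1,\dots,n\}$ with the following property. For all disjoint $S,T\subseteq\{1,\dots,n\}$ with $|S|+|T|=r$, some $R\in\mathcal U$ contains $S$ and is disjoint from $T$.
\end{lemma}

\section{A Simpler Deterministic Algorithm}

This section proves the main result.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm for KEP that runs in $O^*(\varphi^{4t})$ time, and hence in $O^*(6.855^t)$ time.
\end{theorem}

Section~\ref{sec:long} deals with instances whose solutions are all longer than $2t$. Section~\ref{sec:runs} writes packings as walks with distinct labels, and Section~\ref{sec:dp} detects such walks.

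\subsection{Long Solutions}\label{sec:long}

\begin{lemma}\label{lem:min}
Let $\mathcal D$ be a solution of minimum length $m$. Then $m\le t+l_c$, and if $m>2t$, then $\mathcal D$ is a single cycle.
\end{lemma}

\begin{proof}
We may assume $m>t$. Then $\mathcal D$ has no path, since removing the last edge of a path would give a shorter solution. Let $C$ be a shortest cycle of $\mathcal D$. By minimality $m-|C|<t$, so $m<t+l_c$. If $\mathcal D$ has a second cycle, then $|C|\le m/2$, and so $m<2t$.
\end{proof}

\begin{lemma}\label{lem:long}
There is a deterministic $O^*(4^{t+o(t)})$-time algorithm that returns either a solution or nothing. It returns a solution whenever solutions exist and all of them are longer than $2t$.
\end{lemma}

\begin{proof}
If $n\le 2t$, return nothing. Otherwise take $\mathcal U$ from Lemma~\ref{lem:universal} with $r=2t+1$. For each $R\in\mathcal U$ and all distinct $a,b\in R$, use breadth-first search to find a shortest path $P$ from $a$ to $b$ in the induced subgraph $G[R]$. Then find a shortest path $Q$ from $b$ to $a$ in $G$ that avoids the inner vertices of $P$. If both paths exist, they form a cycle. Return this cycle if its length is at least $t$ and at most $l_c$.

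Suppose that the minimum length of a solution is $m>2t$. By Lemma~\ref{lem:min}, such a solution is a cycle $v_0v_1\cdots v_m$ with $v_m=v_0$. Consider an iteration in which $a=v_0$, $b=v_t$, and $R$ contains $v_0,\dots,v_t$ but none of $v_{t+1},\dots,v_{2t}$. Then $P$ exists and $|P|\le t$.

Let $j>t$ be the least index such that $v_j$ lies on $P$. It exists because $v_m=a$, and $j>2t$ because $P$ stays in $R$. The path $v_t\cdots v_j$, followed by the part of $P$ from $v_j$ to $v_t$, is a cycle $C'$ with
\[
t<j-t\le |C'|\le (j-t)+|P|\le j\le m\le l_c .
\]
Thus $C'$ is a solution, and the minimality of $m$ forces $j=m$ and $|P|=t$. Hence $v_t\cdots v_m$ avoids the inner vertices of $P$, so $Q$ exists and $|Q|\le m-t$. The cycle formed by $P$ and $Q$ has length between $t$ and $m$, so it passes the test.
\end{proof}

\subsection{Packings as Walks}\label{sec:runs}

We read a packing one edge at a time. A \emph{state} is a triple $(s,v,l)$ with $s\in V$, $v\in V\setminus B$ and $1\le l\le n$. It records that the current path or cycle started at $s$ and has reached $v$ after $l$ edges. Its \emph{label} is $v$. The state is
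\begin{itemize}
\item \emph{opening} if $l=1$ and $(s,v)\in A$;
\item \emph{closing} if $s\in B$ and $l\le l_p$, or if $v=s$ and $l\le l_c$.
\end{itemize}
There are two kinds of arcs between states:
\begin{itemize}
\item a \emph{continuation} $(s,v,l)\to(s,w,l+1)$ whenever $(v,w)\in A$ and $l<n$;
\item a \emph{restart} from each closing state $(s,v,l)$ to each opening state $(s',w,1)$ with $s'>s$.
\end{itemize}
A \emph{$p$-run} is a walk along these arcs that has $p$ states and begins at an opening state.

\begin{lemma}\label{lem:runs}
For $k\ge1$, there is a feasible packing of length exactly $k$ if and only if some $k$-run ends at a closing state and has pairwise distinct labels.
\end{lemma}

\begin{proof}
Given a packing, write each path or cycle as $sv_1\cdots v_l$, where $v_l=s$ for a cycle. Sort them by $s$ and replace each by the states $(s,v_1,1),\dots,(s,v_l,l)$. This gives a $k$-run that ends at a closing state. Its labels are the heads of the edges of the packing, so they are distinct.

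Conversely, cut such a run at its restarts. Each part has the form $(s,v_1,1),\dots,(s,v_l,l)$ and leads from an opening state to a closing state. So $sv_1\cdots v_l$ is a walk in $G$, which either starts in $B$ and has $l\le l_p$, or is closed and has $l\le l_c$. All labels are distinct and lie outside $B$. The start vertices that lie in $B$ are also distinct, because $s$ increases at every restart. These walks are therefore vertex-disjoint paths and cycles, with $k$ edges in total.
\end{proof}

\subsection{Dynamic Programming with Interpolation}\label{sec:dp}

Fix $k$ with $1\le k\le n$. For $1\le p\le k$, a state $h$, and a multiset $Y$ of $k-p$ integers, define
\begin{equation}\label{eq:def}
F_p(h,Y)=\sum_{\substack{p\text{-runs}\\ \text{ending at }h}}\ \Bigl(\prod_{1\le i<j\le p}(x_i-x_j)^2\Bigr)\Bigl(\prod_{i=1}^{p}\prod_{y\in Y}(x_i-y)^2\Bigr),
\end{equation}
where $x_1,\dots,x_p$ are the labels of the run. The multiset $Y$ stands for the labels still to come, but its elements need not be vertices.

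A term of $F_k(h,\emptyset)$ is positive if its labels are distinct, and zero otherwise. So Lemma~\ref{lem:runs} gives
\begin{equation}\label{eq:test}
\text{a feasible packing of length $k$ exists}\iff F_k(h,\emptyset)>0\text{ for some closing state }h.
\end{equation}
We compute these numbers from two identities.

\begin{lemma}\label{lem:identities}
Let $z$ be the label of $h$. Then
\begin{equation}\label{eq:step}
F_p(h,Y)=\Bigl(\prod_{y\in Y}(z-y)^2\Bigr)\sum_{g:\,g\to h}F_{p-1}(g,Y+z),
\end{equation}
where for $p=1$ the sum is replaced by $1$ if $h$ is opening and by $0$ otherwise. Also, for every $y\in Y$,
\begin{equation}\label{eq:interp}
F_p(h,Y)=\sum_{a=0}^{2p}F_p(h,Y-y+a)\prod_{\substack{0\le b\le 2p\\ b\ne a}}\frac{y-b}{a-b}.
\end{equation}
\end{lemma}

\begin{proof}
For $p=1$, Equation~\eqref{eq:step} is the definition. For $p>1$, a $p$-run ending at $h$ consists of a $(p-1)$-run ending at some $g$ with $g\to h$, followed by $h$. Since $x_p=z$, its term in~\eqref{eq:def} is $\prod_{y\in Y}(z-y)^2$ times the term of the shorter run in $F_{p-1}(g,Y+z)$.

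By~\eqref{eq:def}, the function $u\mapsto F_p(h,Y-y+u)$ is a polynomial of degree at most $2p$. Equation~\eqref{eq:interp} is Lagrange's formula for its value at $y$ in terms of its values at $0,\dots,2p$.
\end{proof}

\begin{lemma}\label{lem:exact}
For $1\le k\le n$, one can deterministically find a feasible packing of length exactly $k$, or report that none exists, in $O^*(\varphi^{2k})$ time.
\end{lemma}

\begin{proof}
We evaluate $F_k(h,\emptyset)$ for every closing state $h$ and apply~\eqref{eq:test}. A value $F_p(h,Y)$ is computed recursively by the following rule.
\begin{quote}
If $Y$ has an element greater than $2p$, use~\eqref{eq:interp} with $y=\max Y$. Otherwise use~\eqref{eq:step}.
\end{quote}
Each recursive call either lowers $p$, or keeps $p$ and has fewer elements greater than $2p$, so the recursion terminates. We store computed values in a balanced search tree, so each triple $(p,h,Y)$ is evaluated at most once.

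We claim that in every call $F_p(h,Y)$, all elements of $Y$ lie in $\{0,\dots,2p+2\}$, with at most one exception, which lies in $V$. This holds initially, since $Y=\emptyset$. Equation~\eqref{eq:step} is used only when all elements are at most $2p=2(p-1)+2$, and it adds the single element $z\in V$. Equation~\eqref{eq:interp} replaces a largest element by a number in $\{0,\dots,2p\}$, after which there is no exception. This proves the claim.

Put $q=k-p$. Over $\{0,\dots,2p+2\}$ there are $M=\binom{2p+2+q}{q}$ multisets of size $q$, and at most $M$ of size $q-1$. So for given $p$ and $h$, at most $(n+1)M$ multisets $Y$ occur. By the binomial theorem,
\[
1=(\varphi^{-1}+\varphi^{-2})^{2p+2+q}\ \ge\ M\varphi^{-(2p+2)}\varphi^{-2q}=M\varphi^{-(2k+2)} .
\]
There are at most $n^3$ states, so $O^*(\varphi^{2k})$ triples are evaluated in total.

Each evaluation uses polynomially many exact arithmetic operations and look-ups. By~\eqref{eq:def}, every stored value is an integer between $0$ and $n^{3k}(2n+2)^{k^2}$, so it has polynomially many bits. So do the numerators and denominators in~\eqref{eq:interp}. The test~\eqref{eq:test} therefore takes $O^*(\varphi^{2k})$ time.

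If the test succeeds, go through the edges of $G$ and delete each edge whose removal keeps the test successful. The final graph contains a feasible packing of length $k$. It has no other edges, since any other edge would have been deleted.
\end{proof}

We can now assemble the algorithm.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm has two parts.

\smallskip
\noindent\textbf{Part 1: Long Solutions.} If $l_c>2t$, run the algorithm of Lemma~\ref{lem:long}.

\smallskip
\noindent\textbf{Part 2: Short Solutions.} Run the algorithm of Lemma~\ref{lem:exact} for $k=t,\dots,\min(2t,n)$.

\smallskip
Return any packing found, and otherwise report that there is no solution. Every packing returned is a solution. Conversely, suppose that solutions exist, and let $m$ be their minimum length. If $m\le 2t$, then Part~2 succeeds. If $m>2t$, then $l_c\ge m>2t$ by Lemma~\ref{lem:min}, and Part~1 succeeds. Since $4<\varphi^4=(7+3\sqrt5)/2<6.855$, the total time is $O^*(4^{t+o(t)}+\varphi^{4t})=O^*(\varphi^{4t})$, which is within $O^*(6.855^t)$.
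\end{proof}

\section{A Faster Algorithm for Short Cycles}

Tian and Xiao~\cite{TX} ask for faster algorithms when $l_p$ and $l_c$ are small constants. The proof above gives one as soon as $l_c$ is small, and it does not use Lemma~\ref{lem:universal}.

\begin{theorem}\label{thm:short}
There is a deterministic algorithm for KEP that runs in $O^*(\varphi^{2(t+l_c)})$ time. For constant $l_c$ and arbitrary $l_p$, it runs in $O^*(2.619^t)$ time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:min}, it suffices to apply Lemma~\ref{lem:exact} for $k=t,\dots,\min(t+l_c,n)$. The second statement follows from $\varphi^2<2.619$.
\end{proof}

\section{Conclusion and Discussion}

We have proved the deterministic $O^*(6.855^t)$ bound for KEP from a sum of squares, Lagrange interpolation and a two-coloring argument for long cycles. The base is $\varphi^4$, and it comes from counting multisets.

Our aim has been a short proof, and a smaller base is available with heavier tools. Give each label a variable, and sum the products of these variables over all $k$-runs that end at a closing state. This polynomial has a skew arithmetic circuit of polynomial size. By Lemma~\ref{lem:runs}, it has a multilinear monomial exactly when a feasible packing of length $k$ exists. Nederlof~\cite[Theorem~1.2]{Nederlof} detects multilinear monomials of degree $k$ in such circuits, over the Boolean semiring, in deterministic $O^*(2^{k+o(k)})$ time. Using his theorem in place of the test~\eqref{eq:test} gives $O^*(4^{t+o(t)})$ time for KEP, but moves the main work into his data structure.

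Two questions remain. Can an argument as short as that of Section~\ref{sec:dp} reach the base $4$? Can cycles longer than $2t$ be handled as simply without universal sets?

\end{document}
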